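# POSITIONS BUY ONLY DEPTH: A SYMMETRY THEOREM FOR FIXED-DEPTH LINEAR ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bidirectional model without positional encodings can realize only permutation-invariant tasks. We ask whether it pays anything for realizing them. We answer for fixed-depth linear attention and, more generally, for models whose tokens interact only through global fixed-point sums. Cost is the number of bits in these sums, token-wise computation is free, and a model must be correct on every admissible input. Every model with positions, of depth $L$ and cost $C$ over $N$ symbols, has a deeper position-free counterpart of cost $(O(C+\log N))^{2L+4}$. On each input, the counterpart returns the output of the original on some reordering of that input. The extra depth is necessary. Deciding whether $n$ tokens from $n^2$ symbols are all distinct or all come in pairs takes two layers and $O(\log n)$ bits when one position is marked. Without positions it takes $n^{1/L}$ bits per layer at depth $L$, up to polylogarithmic factors, for $n$ a power of two. The same lower bound determines, up to logarithmic factors, how many polynomially bounded integer linear queries deterministically find an element of a set in $L$ rounds. The earlier bound covered two rounds.

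## 1 INTRODUCTION

Anonymous (2027) organizes separations between attention architectures through five invariants. Four of them grow with the resources of a model. The fifth, symmetry, is a yes-or-no gate: a position-free model fails a position-sensitive task at every cost. On four canonical tasks, that paper shows that removing positions costs nothing once this gate clears. It conjectures that its invariants account for the cost gaps between its architectures on all tasks, and names the quantifier over tasks as the obstacle.

We remove that obstacle on the symmetry axis, for fixed-depth linear attention. The question is basic to learning on sets. If the answer does not depend on the order of the input, can a model still profit from knowing the order?

The usual reason to answer no is that a symmetric model can assign positions itself, for instance by sorting. Softmax attention can rank distinct tokens in this way (Weiss et al., 2021). Linear attention cannot do so cheaply, because giving $n$ tokens distinct positions in $[n]$ takes $\Omega(n)$ bits of global sums (Remark D.1). A cheap simulation must therefore reproduce the behavior of a model on an ordering that it never computes.

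### 1.1 Our Results

A *pooled model* is one whose tokens interact through one global sum per layer (Definition 2.1). Bidirectional linear and polynomial attention at fixed-point precision are examples. The *bandwidth* is the number of bits that a token contributes to a layer. The *cost* counts the bits of all the sums, and does not charge token-wise maps. The task $\mathrm{Coll}_n$ asks whether $n$ tokens from $n^2$ symbols are all distinct or all come in pairs, under the promise that one of the two holds.

**Theorem 1.1 (Symmetry theorem).** *There are absolute constants $c$ and $n_0$ for which the following hold.*

*(i)* Simulation. *Let $\mathcal M$ be a pooled model of depth $L$ and cost $C$ over $N$ symbols. There is a position-free pooled model $\mathcal M'$ of cost at most*
$$\big(c\,(C+\log N)\big)^{2L+4}$$
*such that, for every input $x$, some permutation $\pi$ satisfies $\mathcal M'(x)=\mathcal M(\pi x)$. Hence $\mathcal M'$ realizes every invariant task that $\mathcal M$ realizes.*

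*(ii)* Separation. *Let $n\ge n_0$ be a power of two. A pooled model of depth 2 and bandwidth $2\log n$ realizes $\mathrm{Coll}_n$, using positions only to mark the first token. For every $L$, a position-free pooled model of depth $L$ that realizes $\mathrm{Coll}_n$ has bandwidth greater than*
$$\tfrac14 n^{1/L}-\log n.$$

*(iii)* Tightness. *For such $n$ and every $L$, a position-free pooled model of depth $L$ and bandwidth $O(n^{1/L}\log^2 n)$ realizes $\mathrm{Coll}_n$.*

Part (i) assumes nothing about the task beyond invariance. The task may carry a promise, allow an error, or accept several outputs.

Three consequences follow. At fixed depth and over alphabets of polynomial size, removing positions preserves polylogarithmic cost on invariant tasks, but can force depth $\Theta(\log n/\log\log n)$ (Corollary 3.1). Lower bounds for position-free models of unrestricted depth pass to fixed-depth models with positions (Corollary B.1). And deterministic element extraction over the integers has the exponent $1/L$ at every number $L$ of rounds (Corollary B.2).

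### 1.2 Our Techniques

The simulation divides the input into a few known tokens and an unknown bulk. For the bulk it computes, by position-free sums, a nominal value of the position-dependent sum. A rounding argument shows that some ordering of the bulk misses this value by only a few swaps. The known tokens form an *absorber*, which can be rearranged to cancel any such error. The nominal value is thus attained exactly by an ordering that exists but is never found. Each layer gets its own absorber, which also cancels the disturbance caused by building the next one.

The lower bound merges symbols into disjoint bundles that a layer cannot tell apart, and repeats this at every layer. Over the integers the difficulty is divisibility. The number of tokens is fixed, and a token left over after merging could serve as a marked position. The sunflower lemma supplies disjoint sets with equal sums, but does not control their size. We prove that every sufficiently large size can be prescribed (Lemma A.6).

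### 1.3 Other Related Work

Pooled models abstract linear attention (Katharopoulos et al., 2020) and stacked Deep Sets (Zaheer et al., 2017). Raj and Reddy (2026) use the position-free form to study depth in in-context learning. Zweig and Bruna (2022) separate two symmetric architectures from each other, whereas we compare one architecture with and without symmetry.

General ways to impose symmetry average over orderings (Murphy et al., 2019) or over frames, and continuity can force frames to be large (Dym et al., 2024). The closest recent result, *The Cost of Symmetry* (2026), obtains invariant networks with overhead $\tilde O(nd)$ on $n$ tokens of dimension $d$. It accounts for parameters, which we do not charge. In our measure an overhead linear in $n$ is trivial, and part (i) replaces it by a polylogarithmic one. Feldman et al. (2010) convert streaming algorithms for total symmetric functions into order-free aggregation. Their merge operation is not a sum, and their conversion fails under a promise.

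Chakrabarti and Stoeckl (2021) introduced element extraction. They proved a tight bound for all numbers of rounds modulo a fixed integer, and a two-round bound over the integers by sunflowers. Kardeş and Rossman (2026) give a round-elimination proof over $\mathbb F_2$. Our adversary follows this pattern, and we know of no earlier integer bound for three or more rounds. Using sunflowers to find equal subset sums goes back to Erdős and Sárközy (1992). The simulation borrows the absorbing method (Rödl et al., 2006), the greedy growth of subset sums (Erdős & Heilbronn, 1964), and linear-algebraic rounding (Beck & Fiala, 1981).

## 2 PRELIMINARIES

Logarithms are to base 2. An input is a sequence $x\in\Sigma^n$, where $n\ge2$ and the alphabet $\Sigma$ has $N\ge2$ symbols. We write $\lambda=\lceil\log n\rceil$. Models are deterministic and may depend on $n$.

### 2.1 The Pooled Layer

**Definition 2.1 (Pooled model).** A pooled model of depth $L$ and bandwidth $b\ge1$ computes the *summaries*
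$$z_\ell=\sum_{j=1}^n\varphi_\ell(j,x_j;z_1,\dots,z_{\ell-1}),\qquad \ell=1,\dots,L,$$
where each $\varphi_\ell$ is an arbitrary function with values in $\{0,\dots,2^b-1\}$. Its output is an arbitrary function of $z_1,\dots,z_L$. Its cost is $C=L(b+\lambda)$. The model is *position-free* if no $\varphi_\ell$ depends on $j$.

A bidirectional linear attention head with feature map $\phi$ reads the sequence only through $\sum_j\phi(k_j)v_j^\top$ and, if normalized, $\sum_j\phi(k_j)$. Suppose that these sums have $d$ entries over all heads, and that their summands are $p$-bit fixed-point numbers added exactly. Shift the summands to be nonnegative and concatenate them with $\lambda$ guard bits each. This gives a pooled layer of bandwidth $d(p+\lambda)$. By induction, the residual stream at position $j$ is a function of $j$, $x_j$ and the earlier summaries, whatever the embeddings and feedforward sublayers are. The sequence projections of Linformer (Wang et al., 2020) fit in the same way.

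Conversely, a pooled layer is an unnormalized linear attention layer with constant score, whose value vectors are the bits of $\varphi_\ell$. Remark D.2 treats readouts that also see one token.

### 2.2 Tasks and Realization

**Definition 2.2 (Invariant task).** A task has a domain $\mathcal X\subseteq\Sigma^n$ and a set of acceptable outputs for each $x\in\mathcal X$. It is invariant if permuting the positions preserves the domain and these sets. A model realizes the task if its output is acceptable at every $x\in\mathcal X$.

Realization of an invariant real function to error $\epsilon$ is a special case.

**Definition 2.3 (Collision).** For even $n$, the task $\mathrm{Coll}_n$ has $N=n^2$. Its domain consists of the inputs in which every symbol that occurs does so exactly once, and those in which every symbol that occurs does so exactly twice. The target is this common multiplicity.

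## 3 THE SYMMETRY THEOREM

The proof of Theorem 1.1 is in Section C, and it rests on the statements collected in Section A. Parts (i) and (ii) answer the opening question at two resolutions. When the two models must have the same fixed depth, positions can save an exponential amount on an invariant task. When the position-free model may be deeper, a fixed-depth model with positions saves at most a polynomial in its cost and $\log N$. The first corollary records this at polylogarithmic cost.

**Corollary 3.1 (What positions buy).** *Consider a family of invariant tasks over alphabets of size $n^{O(1)}$. If pooled models of fixed depth realize it at cost $\operatorname{polylog}(n)$, then position-free pooled models realize it at cost $\operatorname{polylog}(n)$. For the family $\mathrm{Coll}_n$, with $n$ a power of two, depth $\Theta(\log n/\log\log n)$ is necessary and sufficient for the position-free models.*

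Proof in Section C.

## AI USE STATEMENT

Claude (Anthropic) developed the results and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Apart from Hoeffding's inequality, the only imported result is the spread lemma, stated as Lemma A.5.

## A THE MACHINERY OF THE PROOF

### A.1 Absorbers

Fix the parameters $L,b,C$ of the model to be simulated, and put $B=2C+\lceil\log N\rceil$. Fix also a known map $\Phi:[n]\times\Sigma\to\{0,\dots,2^b-1\}^\ell$, with $\ell\le L$. Here and below, *known* means determined by the summaries that the position-free model has computed so far. A *count* is a position-free layer of bandwidth 1.

**Definition A.1 (Pools and swaps).** A *pool* $P=(J,X)$ is a set $J$ of positions together with a multiset $X$ of $|J|$ input tokens. It is *accessible* if $J$ and the multiset of tokens outside $X$ are known. An *arrangement* $\sigma$ places the tokens of $X$ bijectively on $J$. For a vector-valued function $F$ of a position and a symbol, put
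$$F(\sigma)=\sum_{j\in J}F(j,\sigma(j)),\qquad \bar F(P)=\frac1{|J|}\sum_{j\in J}\sum_{a\in X}F(j,a).$$
Both are zero for the empty pool. A *swap vector* of $P$ is a vector
$$\Phi(i,a)+\Phi(j,a')-\Phi(i,a')-\Phi(j,a),\qquad i,j\in J,\quad a,a'\in X.$$
A finite nonempty set $S\subset\mathbb Z^\ell$ *tolerates* a vector $\delta$ if at least half of its elements $v$ have $v+\delta\in S$.

In words, $\bar F(P)$ is the mean of $F(\sigma)$ over all arrangements, and a swap vector is the effect of exchanging two tokens. The first lemma finds a few tokens that can imitate any exchange among the rest, from half of their states.

**Lemma A.2 (Blocks).** *Using $O(B^2)$ counts, a position-free model can remove a known sub-pool, called a block, from an accessible pool. The block has $2s$ tokens, with $s\le6B$. It comes with known swap vectors $g_1,\dots,g_s$ of the original pool, and with a known translate $S$ of their set of subset sums, such that:*

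*(a) every element of $S$ equals $\Phi(\alpha)$ for an arrangement $\alpha$ of the block;*

*(b) $S$ tolerates every swap vector of the remaining pool.*

The second lemma combines many blocks into one state that works for all short sums of swaps.

**Lemma A.3 (Absorption).** *Let $R\ge2B$ be an integer, and let $S_1,\dots,S_{4R}\subset\mathbb Z^\ell$ be finite and nonempty. Let $\Delta$ be the set of integer vectors with entries in $(-2^{b+1},2^{b+1})$ that every $S_i$ tolerates. Then $\Delta=-\Delta$, and there is a vector $v$ such that*
$$v+\delta_1+\dots+\delta_r\in S_1+\dots+S_{4R}$$
*whenever $0\le r\le R$ and $\delta_1,\dots,\delta_r\in\Delta$.*

The third lemma supplies the ordering of the bulk. Only its existence is used.

**Lemma A.4 (Balanced arrangements).** *For every pool $P$ and every $F$ with values in $[-1,1]^s$, some arrangement satisfies $\|F(\sigma)-\bar F(P)\|_\infty\le4s\lambda$.*

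Proofs in Section C.

### A.2 Equal Sums of a Prescribed Size

A nonempty family $\mathcal F$ of sets is *$\kappa$-spread* if every set $I$ is contained in at most $\kappa^{-|I|}|\mathcal F|$ of its members.

**Lemma A.5 (Spread lemma; Alweiss et al., 2021; Frankston et al., 2021; in this form, Mossel et al., 2022).** *There is an absolute constant $K_0\ge1$ with the following property. Let $T\ge2$, and let $\mathcal F$ be a $\kappa$-spread family of sets of size at most $T$. Keep each element of the ground set independently with probability $p\ge K_0\log T/\kappa$. Then the kept set contains a member of $\mathcal F$ with probability at least $3/4$.*

**Lemma A.6 (Equal sums).** *There is an absolute constant $K\ge 2$ with the following property. Let $T\ge2$, and let $M\ge KT\log T$ items carry integer weights. Suppose that the sums of $T$ distinct items take at most $2^T$ values. Then there are at least $M/(KT\log T)$ pairwise disjoint sets of exactly $T$ items, all with the same sum.*

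Applying this lemma once per layer gives the adversary.

**Proposition A.7 (Indistinguishable bundles).** *Fix a position-free pooled model of depth $L$ and bandwidth $b$. Suppose that $n/2=T_1\cdots T_L$ for integers $T_\ell\ge b+\log n$, and that*
$$N\ge4\prod_{\ell=1}^L(KT_\ell\log T_\ell).$$
*Then there are four disjoint sets of $n/2$ symbols such that all multiset unions of two of them, equal or different, give the same summaries.*

Proofs of Lemma A.6 and Proposition A.7 in Section C.

## B CONSEQUENCES

The first consequence reduces lower bounds for fixed-depth models with arbitrary positional encodings to lower bounds for linear queries on a histogram.

**Corollary B.1 (Transfer of lower bounds).** *Suppose that every position-free pooled model for an invariant task has cost at least $Q$. Then every pooled model of depth $L$ for it has cost at least $Q^{1/(2L+4)}/c-\log N$.*

In *element extraction*, the input is a nonzero vector in $\{0,1\}^N$, and the goal is to name a nonzero coordinate.

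**Corollary B.2 (Element extraction over the integers).** *Suppose that a deterministic algorithm solves element extraction in $L$ rounds of $q$ linear queries each, with integer coefficients of absolute value at most $N^{O(1)}$. Then $q=\Omega(N^{1/L}/\log^2N)$. Conversely, $q=\lceil N^{1/L}\rceil$ suffices.*

Proofs in Section C.

## C PROOFS

**Proof of Lemma A.2.** We first describe how to find a token, and then grow $S$ greedily.

Let $(J,X)$ be accessible, and let $\Sigma'\subseteq\Sigma$ be known. One count gives the number of tokens of $X$ in $\Sigma'$, after subtracting the known tokens outside $X$. So binary search, with $\lceil\log N\rceil+1$ counts, finds the symbol of such a token or shows that there is none.

Start with the empty block and $S=\{0\}$. Write $\partial(\delta)=|(S+\delta)\setminus S|$. This is half the size of the symmetric difference of $S+\delta$ and $S$, so $\partial$ is even and subadditive.

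If the pool is empty, stop. Otherwise choose $j_0\in J$, find a token $a_0\in X$, and put
$$\Phi^\circ(j,a)=\Phi(j,a)+\Phi(j_0,a_0)-\Phi(j,a_0)-\Phi(j_0,a).\tag{1}$$
Search for a token $a\in X$ such that $\partial(\Phi^\circ(j,a))>|S|/8$ for some $j\in J$. The symbols with this property form a known set.

Suppose that such a token is found. Then $j\ne j_0$ and $a\ne a_0$, since $\partial(0)=0$. Move the positions $j,j_0$ and the tokens $a,a_0$ from the pool to the block, and record $g=\Phi^\circ(j,a)$. Replace $S$ by
$$\big(S\cup(S+g)\big)+\Phi(j,a_0)+\Phi(j_0,a),$$
which preserves (a). Then repeat with a new pair $(j_0,a_0)$.

Each step multiplies $|S|$ by more than $9/8$, and (a) gives $|S|\le(n2^b)^L\le2^B$. So there are at most $6B$ steps, and $O(B^2)$ counts in all.

Suppose that no token is found. A swap vector of the remaining pool equals
$$\Phi^\circ(i,a)+\Phi^\circ(j,a')-\Phi^\circ(i,a')-\Phi^\circ(j,a).$$
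Its value under $\partial$ is therefore at most $4|S|/8$, which is (b). □

**Proof of Lemma A.3.** Toleration is unchanged by negating the vector, so $\Delta=-\Delta$. Also $|\Delta|\le2^{(b+2)L}\le2^B$.

Choose $v_i\in S_i$ uniformly and independently. For a fixed $\delta\in\Delta$, the events $v_i+\delta\in S_i$ are independent, and each has probability at least $1/2$. By Hoeffding's inequality, fewer than $R$ of them occur with probability at most $e^{-R/2}<2^{-B}$. So some choice of the $v_i$ gives every $\delta\in\Delta$ at least $R$ such indices.

Put $v=\sum_iv_i$. Given $\delta_1,\dots,\delta_r$, assign them distinct such indices greedily, and add each vector to its own $v_i$. □

**Proof of Lemma A.4.** We refine $P$ into smaller pools, called cells, and track the sum of $\bar F$ over the cells. This sum starts at $\bar F(P)$. When every cell has one token, it equals $F(\sigma)$ for an arrangement $\sigma$.

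In one round, split the positions of each cell $(J,X)$ with $|J|\ge2$ into parts $J',J''$ whose sizes differ by at most one. Give each token $a$ of the cell a variable $y_a\in[0,1]$, and impose $\sum_{a\in X}y_a=|J'|$. Consider the sum, over the tokens of all these cells, of
$$\frac{y_a}{|J'|}\sum_{j\in J'}F(j,a)+\frac{1-y_a}{|J''|}\sum_{j\in J''}F(j,a).\tag{2}$$
At $y_a=|J'|/|J|$ it equals the present contribution of the cells. Require it to keep this value, which adds $s$ linear equations, and take a vertex of the resulting polytope.

Suppose that the vertex has $f$ fractional variables, lying in $u$ cells. Only $s+u$ equations involve them, so $f\le s+u$. The variables of a cell have an integer sum, so $f\ge2u$. Hence $f\le2s$.

Round these variables to 0 or 1, preserving the sum in each cell. Each coordinate of the sum of (2) changes by at most $4s$. Send the tokens with $y_a=1$ to $J'$ and the others to $J''$. After $\lambda$ rounds every cell has one token. □

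**Proof of Lemma A.6.** We show that at most sizes the most popular sum gives a spread family, and then write $T$ as a sum of two such sizes.

Let $m_t$ be the largest number of $t$-sets of items with a common sum, so that $m_0=1$. Let $\mathcal F_t$ be a family attaining $m_t$. Deleting a fixed $i$-set from the members that contain it leaves sets with a common sum. So an $i$-set lies in at most $m_{t-i}$ members of $\mathcal F_t$. In particular, double counting gives $tm_t\le Mm_{t-1}$.

Put $\kappa=M/(256T)$ and $\mu_t=m_t/\kappa^t$. Call $t\in\{0,\dots,T\}$ a *record* if $\mu_t\ge\mu_i$ for all $i<t$. At a record, $m_{t-i}\le\kappa^{-i}m_t$ for all $i\le t$, so $\mathcal F_t$ is $\kappa$-spread.

For $1\le t\le T$ we have $\mu_t\le\rho_t\mu_{t-1}$, where $\rho_t=M/(t\kappa)\ge256$. The running maximum of $\mu$ grows by a factor of at most $\rho_t$ at a record $t$, and does not grow elsewhere. Therefore
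$$\mu_T\le\prod_{t\ge1\text{ a record}}\rho_t.$$
On the other hand, $M\ge2T$ gives $m_T\ge2^{-T}\binom MT\ge4^{-T}M^T/T!$. That is,
$$\mu_T\ge4^{-T}\prod_{t=1}^T\rho_t.$$
So the product of $\rho_t$ over the non-records is at most $4^T$, and there are at most $T/4$ non-records. Hence, for some $t$, both $t$ and $T-t$ are records.

Take $K=2048K_0$ and $r=\lfloor\kappa/(2K_0\log T)\rfloor$, so that $r\ge2M/(KT\log T)$. Color the items independently and uniformly with $2r$ colors. For each $i\le r$, Lemma A.5 shows that the following has probability at least $1/2$: color $2i-1$ contains a member of $\mathcal F_t$, and color $2i$ contains a member of $\mathcal F_{T-t}$. So some coloring succeeds for at least $r/2$ indices. The unions of the two members are disjoint $T$-sets with a common sum. □

**Proof of Proposition A.7.** We construct by induction values $z_1,\dots,z_\ell$ and at least $4\prod_{i>\ell}(KT_i\log T_i)$ disjoint sets of symbols, called bundles. Each bundle has size $T_1\cdots T_\ell$. Every input that is a multiset union of bundles has $z_1,\dots,z_\ell$ as its first summaries. At $\ell=0$ the bundles are the singletons.

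The values $z_1,\dots,z_\ell$ fix $\varphi_{\ell+1}$ as a function on $\Sigma$. Weigh each bundle by the sum of this function over its symbols. A union of $T_{\ell+1}$ bundles has weight in $[0,n2^b)$, and $n2^b\le2^{T_{\ell+1}}$. So Lemma A.6 gives the required number of disjoint unions of $T_{\ell+1}$ bundles with a common weight. These are the new bundles.

An input made of new bundles is also made of old ones, so its first $\ell$ summaries are unchanged. It contains exactly $n/(T_1\cdots T_{\ell+1})$ new bundles, so its next summary is fixed as well. After $L$ steps at least four bundles of size $n/2$ remain. □

**Proof of Theorem 1.1.** We take the parts in order. Part (i) runs in $L$ stages, and stage $\ell$ chooses a simulated summary $z_\ell$ of $\mathcal M$.

*(i), parameters.* Put
$$D=48B^2,\qquad R_L=300B^3,\qquad R_\ell=1500B^2R_{\ell+1}\quad(\ell<L).$$
Let $P_0$ be the pool of all positions and tokens. At the start of stage $\ell$, the values $z_1,\dots,z_{\ell-1}$ are known. They fix the first $\ell$ layer maps of $\mathcal M$, which we collect as $\Phi_\ell=(\varphi_1,\dots,\varphi_\ell)$. For a vector $y\in\mathbb Z^{\ell+1}$, write $y^-$ for its first $\ell$ coordinates.

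*(i), the absorber of stage $\ell$.* Apply Lemma A.2 with $\Phi=\Phi_\ell$ to remove $4R_\ell+1$ blocks from $P_{\ell-1}$, one after another. Call their union $A_\ell$, and call the remaining pool $P_\ell$. The number $w_\ell$ of tokens of $A_\ell$ is at most $60BR_\ell$.

Apply Lemma A.3 to the first $4R_\ell$ blocks, and call the resulting set $\Delta_\ell$. It contains every swap vector of the pool left after those blocks. In particular it contains the swap vectors of $P_\ell$, and the vectors $g_1,\dots,g_s$ of the last block. We call the latter the *generators* of the stage.

Arrange the first $4R_\ell$ blocks to give the vector $v$ of Lemma A.3, and arrange the last block in any fixed way. Call this the *central arrangement* of $A_\ell$, and let $c_\ell$ be its sum under $\Phi_\ell$. It has the following property.

(★) If $\delta$ is a sum of at most $R_\ell$ elements of $\Delta_\ell$, then some arrangement $\alpha$ of $A_\ell$ has $\Phi_\ell(\alpha)=c_\ell+\delta$.

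*(i), the nominal value of the bulk.* If $P_\ell$ is empty, put $e_\ell=0$ and $\psi_\ell=0$. Otherwise write $P_\ell=(J,X)$, choose $j_0\in J$, find $a_0\in X$, and define $\Phi_\ell^\circ$ by (1).

For $j\in J$ and $a\in X$, the set $S$ of the last block tolerates $\Phi_\ell^\circ(j,a)$. This vector is therefore a difference of two subset sums of the generators:
$$\Phi_\ell^\circ(j,a)=\sum_{i=1}^se_\ell(j,a)_i\,g_i,\qquad e_\ell(j,a)\in\{-1,0,1\}^s.$$
Fix such a representation for every position and symbol that have one, and put $e_\ell=0$ elsewhere. Then $e_\ell$ is a known function. Summing (1), every arrangement $\sigma$ of $P_\ell$ satisfies
$$\Phi_\ell(\sigma)=u+\sum_ie_\ell(\sigma)_i\,g_i,\qquad u=\sum_{j\in J}\Phi_\ell(j,a_0)+\sum_{a\in X}\Phi_\ell(j_0,a)-|J|\,\Phi_\ell(j_0,a_0).$$
Both $u$ and $\bar e_\ell(P_\ell)$ are determined by sums, over $X$, of known integer functions of the symbol alone. Shifting these functions to be nonnegative and summing them bit by bit takes $O(B^2)$ counts. Define the known vectors
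$$\psi_\ell=u+\sum_i\lfloor\bar e_\ell(P_\ell)_i\rfloor\,g_i,\qquad y_\ell=c_\ell+\psi_\ell.$$
The definition of $y_\ell$ applies to the empty pool as well. Since $s\le6B$, the following holds.

(★★) If an arrangement $\sigma$ of $P_\ell$ has $\|e_\ell(\sigma)-\bar e_\ell(P_\ell)\|_\infty\le E$, then $\Phi_\ell(\sigma)-\psi_\ell$ is a signed sum of at most $6B(E+1)$ generators of stage $\ell$, counted with repetition.

*(i), consecutive stages agree up to few swaps.* We claim that $\psi_\ell-y_{\ell+1}^-$ is a sum of at most $R_\ell$ elements of $\Delta_\ell$.

Apply Lemma A.4 to $P_{\ell+1}$ and the function $(e_\ell,e_{\ell+1})$, which has at most $12B$ coordinates. It gives an arrangement $\sigma$ whose error is at most $48B\lambda\le D$. By (★★), the vector $\Phi_{\ell+1}(\sigma)-\psi_{\ell+1}$ is a signed sum of at most $6B(D+1)$ generators of stage $\ell+1$. For each such generator $g$, the vector $g^-$ is a swap vector of $P_\ell$ under $\Phi_\ell$. So $\pm g^-\in\Delta_\ell$.

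Extend $\sigma$ by the central arrangement of $A_{\ell+1}$ to an arrangement $\sigma^+$ of $P_\ell$. Write $w=w_{\ell+1}$, and let $m$ be the size of $P_\ell$. Removing $w$ positions and $w$ tokens changes each coordinate of $\bar e_\ell$ by at most $3w$. This is immediate if $w=m$. Otherwise the double sum changes by at most $2wm$, and the new double sum is at most $(m-w)^2$ in absolute value. So the change is at most
$$2w+(m-w)^2\Big(\frac1{m-w}-\frac1m\Big)\le3w.$$
The central arrangement contributes at most $w$ to each coordinate of $e_\ell(\sigma^+)$. Hence (★★) applies to $\sigma^+$ at stage $\ell$, with $E=D+4w$. Now
$$\psi_\ell-y_{\ell+1}^-=\big(\psi_\ell-\Phi_\ell(\sigma^+)\big)+\big(\Phi_{\ell+1}(\sigma)-\psi_{\ell+1}\big)^-.$$
The number of elements of $\Delta_\ell$ on the right is at most
$$12B(D+1)+24Bw\le588B^3+1440B^2R_{\ell+1}\le R_\ell.$$
This proves the claim.

*(i), choosing the summaries.* We choose known arrangements $\alpha_i$ of $A_i$ and maintain
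$$(z_1,\dots,z_\ell)=\sum_{i<\ell}\Phi_\ell(\alpha_i)+y_\ell.\tag{3}$$
Stage 1 sets $z_1=y_1$. Stage $\ell+1$ first computes $y_{\ell+1}$. By the claim and (★), some arrangement $\alpha_\ell$ of $A_\ell$ has
$$\Phi_\ell(\alpha_\ell)=c_\ell+\psi_\ell-y_{\ell+1}^-=y_\ell-y_{\ell+1}^-.$$
Everything in this equation is known, so the model selects such an arrangement without further counts. By (3), the first $\ell$ coordinates of $\sum_{i\le\ell}\Phi_{\ell+1}(\alpha_i)+y_{\ell+1}$ are $z_1,\dots,z_\ell$. Define $z_{\ell+1}$ to be its last coordinate, which preserves (3). After stage $L$, the model $\mathcal M'$ applies the readout of $\mathcal M$ to $z_1,\dots,z_L$.

*(i), the ordering exists.* Lemma A.4 and (★★) give an arrangement $\sigma$ of $P_L$ for which $\psi_L-\Phi_L(\sigma)$ is a sum of at most $6B(D+1)\le R_L$ elements of $\Delta_L$. By (★), some arrangement $\alpha_L$ of $A_L$ has $\Phi_L(\alpha_L)=y_L-\Phi_L(\sigma)$.

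Together, $\alpha_1,\dots,\alpha_L$ and $\sigma$ form a reordering $\pi x$ of the input. By (3), its sum under $\Phi_L$ is $(z_1,\dots,z_L)$. Run $\mathcal M$ on $\pi x$. If its first $\ell-1$ summaries are $z_1,\dots,z_{\ell-1}$, then its next layer map is coordinate $\ell$ of $\Phi_L$, so its next summary is $z_\ell$. By induction, $\mathcal M(\pi x)=\mathcal M'(x)$.

*(i), the cost.* There are $O(R_1)$ blocks in all, and $R_1=O(1500^LB^{2L+1})$. Each block and each nominal value takes $O(B^2)$ counts, and each count costs $1+\lambda\le B$. Pad shorter runs with empty layers. The cost is $O(1500^LB^{2L+4})$, and $B\le2(C+\log N)$.

*(ii).* With the first position marked, layer 1 announces $x_1$ and layer 2 counts its occurrences.

For the lower bound, suppose that $b+\log n\le n^{1/L}/4$. Factor $n/2$ into $L$ powers of two $T_\ell$, each at least
$$2^{\lfloor(\log n-1)/L\rfloor}\ge\tfrac14n^{1/L}\ge b+\log n.$$
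Choose $n_0$ so that $K\log T\le T$ for all $T\ge\log n_0$. Then
$$4\prod_\ell(KT_\ell\log T_\ell)\le4\prod_\ell T_\ell^2=n^2=N.$$
Let $U$ and $V$ be two of the sets of Proposition A.7. The input made of $U$ and $V$ has target 1, and the input made of two copies of $U$ has target 2. They have the same summaries, so the model fails on one of them.

*(iii).* The model repeatedly passes to a set of symbols that holds few input tokens. Put $k=\lceil n^{1/L}\rceil$, and color $\Sigma$ uniformly at random with $32k$ colors.

Fix a set of $y\le2k$ symbols, and reveal their colors in turn. Each repeats an earlier color with conditional probability at most $1/16$. So the set receives at most $y/2$ colors with probability at most $2^y16^{-y/2}=2^{-y}$. Take $2\log N$ independent colorings. Since $\sum_{y\ge1}N^yN^{-2y}<1$, we can fix them so that every set of $1\le y\le2k$ symbols receives more than $y/2$ colors in some coloring.

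The model maintains a set $\Sigma'$, initially $\Sigma$, that contains $y\ge1$ distinct input symbols. One layer counts the tokens in the intersection of $\Sigma'$ with each color class of each coloring. These counters fit in bandwidth $O(k\log^2n)$. The model replaces $\Sigma'$ by the intersection with the least nonzero count. All input symbols have the same multiplicity, so this intersection also has the least nonzero number of them.

If $y\le2k$, some intersection has exactly one input symbol. If $y>2k$, some coloring gives more than $k$ intersections that contain input symbols, and one of them has fewer than $y/k$. So the new value of $y$ is at most $\max(1,y/k)$. After $L$ layers $y=1$, and the last selected count is the target. □

**Proof of Corollary 3.1.** The first statement is part (i). By part (ii), polylogarithmic bandwidth forces $n^{1/L}\le\operatorname{polylog}(n)$, so $L=\Omega(\log n/\log\log n)$. At $L=\lceil\log n/\log\log n\rceil$, part (iii) gives bandwidth $O(\log^3n)$. □

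**Proof of Corollary B.1.** Part (i) gives $Q\le(c(C+\log N))^{2L+4}$. □

**Proof of Corollary B.2.** On vectors of a fixed weight $n\le N$, the algorithm is a position-free pooled model whose tokens are the nonzero coordinates. The packing of Section 2.1 gives it bandwidth $b=O(q\log N)$, independently of $n$.

Put $T=b+\lceil\log N\rceil$ and $n=2T^L$, and suppose that $N\ge4(KT\log T)^L$. Then $n\le N$, and Proposition A.7 applies. Pairing its four sets gives two vectors with disjoint supports and the same answers, so the algorithm fails on one of them. Hence $KT\log T>N^{1/L}/4$, which gives the lower bound.

For the upper bound, each round splits a set known to contain a nonzero coordinate into $\lceil N^{1/L}\rceil$ nearly equal parts, and queries the sum of each. □

## D SCOPE, ATTRIBUTION AND DISCUSSION

*Remark D.1 (Why the ordering is never computed).* Let $N\ge n^2$, and suppose that a position-free pooled model assigns distinct positions in $[n]$ to the tokens of every input with distinct symbols. Each sequence of summaries fixes a map $\Sigma\to[n]$. Such a map is injective on at most $(N/n)^n$ of the $\binom Nn$ sets of $n$ symbols. Therefore
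$$2^C\ge(1-n/N)^n\,n^n/n!=2^{\Omega(n)}.$$
This is the standard count for minimal perfect hashing. It rules out sorting as a route to part (i).

*Remark D.2 (The read position).* Anonymous (2027) reads the output token-wise at the last position, and asks for invariance only among the other positions. Part (ii) holds for such readouts too, because its two inputs share a symbol, which can be placed last.

Part (i) applies when the last token is recognizable from its content, as the query of associative recall is. One layer announces that token, and the theorem is then applied to the other positions.

Some such condition is needed. Take $n/2$ keyed bits and $n/2$ queries, one for each key, and ask for the answer to the query that stands last. With positions, two layers of bandwidth $O(\log n)$ suffice. Position-free summaries do not depend on which query is last, so they must determine every bit, at cost at least $n/2$.

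*Remark D.3 (What the separation needs).* Part (ii) is a worst-case bound at finite precision, for a task with a promise. With unbounded bandwidth, one sum encodes the whole histogram. With random parameters, one layer of $\ell_0$-sampling (Jowhari et al., 2011) solves $\mathrm{Coll}_n$ with high probability. We do not know a separation of this size for a task defined on all of $\Sigma^n$.

*Remark D.4 (What is not proved).* The exponent in part (i) grows with $L$. At polylogarithmic cost and polynomial alphabet size, the simulation has cost $n^{o(1)}$ for $L=o(\log n/\log\log n)$. We do not know whether a fixed polynomial suffices at every depth.

The token-wise maps of $\mathcal M'$ are not claimed to be efficiently computable. The permutation in part (i) need not be typical, so the theorem does not cover models that are correct only on most orderings.

Finally, the position-free architecture in Conjecture D.16 of Anonymous (2027) is softmax attention, which is not a pooled model of small bandwidth. We answer the corresponding question for linear attention, and do not decide that conjecture as stated.
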